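\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{{\rm F}}
\newcommand{\op}{{\rm op}}
\newcommand{\Sweep}{\mathsf{Sweep}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{On the Convergence of Muon:\\ Repeated Hessian Blocks Cost Only Logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Muon updates a matrix parameter along the polar factor of its gradient. Its advantage over Gradient Descent (GD) has been attributed to Hessians that are block diagonal and of low rank, yet the guarantees behind this explanation grow polynomially with the magnitude of the blocks. We show that a repeated block costs only logarithmic factors under a simple schedule fixed in advance: use each stepsize twice, double it, and restart periodically. On every least-squares problem with $n$ features and at least $n$ outputs, Muon without momentum then reaches relative accuracy $\epsilon$ in $O(\log(2n\kappa)\log(1/\epsilon))$ iterations, where $\kappa$ is the condition number. No alignment between the data, the solution and the initialization is needed. Without any bound on $\kappa$, the loss decays as $2^{-\sqrt{T/2}}$. For general losses on square or tall matrices whose Hessians lie within $\delta$ of an unknown $I\otimes\Lambda$, the distance $\delta$ replaces the smoothness constant, up to logarithms, in the nonconvex and star convex rates, with exact or stochastic gradients. Finally, we show that polynomial rates return if the stepsizes are nonincreasing, or if the rank of the block is much larger than the number of rows.
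\end{abstract}

\section{Introduction}

Muon \citep{jordan2024muon} trains a weight matrix by replacing its gradient, or a running average of gradients, with the polar factor. It is now used to train large language models \citep{liu2025muon}, and one would like to know which property of the loss it exploits. \citet{shen2026muon} proposed that the answer lies in the Hessian. Their model case is the repeated-block Hessian $I_m\otimes\Lambda$ of a linear layer with squared loss, where $\Lambda$ is the second moment of the inputs. They proved the complexities $O(L_*\Delta\epsilon^{-2})$ for nonconvex and $O(L_*D_\op^2\epsilon^{-1})$ for star convex losses. Here $L_*$ is the smoothness constant in the spectral norm, which is at most $\tr\Lambda$ in the model case. These bounds improve on those of GD when $\Lambda$ has low effective rank.

That improvement is at most a factor of the dimension, and it leaves a polynomial dependence on the curvature. A much stronger hypothesis is that orthogonalization acts as a preconditioner and removes the dependence on $\Lambda$. Rates free of the condition number are known when the dynamics reduce to independent scalar recursions \citep{ma2026preconditioning}. For a general least-squares problem they do not reduce in this way, because the singular vectors of the gradient are unrelated to the eigenvectors of $\Lambda$ and change at every step.

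In this work, we prove the stronger hypothesis, up to logarithms, for square and tall matrices. We use the momentum-free update of \citet{shen2026muon} and choose only its stepsizes. On least squares, the iteration count becomes logarithmic in the condition number, which is exponentially better than is possible for GD, Nesterov's method or conjugate gradients (Theorem~\ref{thm:ls}). For a general loss, let $\delta$ be the smoothness constant that remains after a quadratic with Hessian $I_m\otimes\Lambda$ is subtracted. One can always take $\delta\le L_*$. The two complexities above improve to $\tilde O(1+\delta\Delta\epsilon^{-2})$ and $\tilde O(1+\delta D_\op^2\epsilon^{-1})$, although Muon is never told $\Lambda$ and stores nothing but the iterate (Theorems~\ref{thm:nonconvex} and~\ref{thm:star}). The reason is an exact identity. On least squares, two Muon steps of equal length never increase the Frobenius norm of the gradient, however long they are, and the decrease they produce, integrated over all scales, does not depend on $\Lambda$. Two lower bounds show that restrictions on both the schedule and the shape are needed (Theorems~\ref{thm:monotone} and~\ref{thm:wide}).

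\section{Related Work}

\citet{bernstein2024old} interpreted the polar update as steepest descent in the spectral norm. Convergence rates under smoothness were given by \citet{li2025note}, \citet{pethick2025training}, \citet{kovalev2025understanding}, \citet{an2025asgo} and \citet{shen2026muon}. These analyses charge every step for the curvature along it, so their complexities are polynomial in a smoothness constant or in an average of directional curvatures. \citet{tao2026when} give lower bounds for Muon under spectral norm smoothness and separate it from SGD. \citet{davis2025spectral} compare the one-step progress of spectral and Euclidean updates.

\textbf{Muon on quadratics.} The closest work is that of \citet{ma2026preconditioning}. They prove rates free of the condition number for matrix factorization and for an in-context learning problem, using geometrically decaying stepsizes and initializations under which the dynamics decouple, exactly or approximately, into scalar sequences. \citet{gonon2026insights} solve the dynamics on the isotropic quadratic, observe that a constant stepsize needs order $\epsilon^{-1/2}$ iterations, and study general square least-squares problems numerically. \citet{jawanpuria2026constant} analyze constant stepsizes for spectral updates on strongly convex quadratics. \citet{du2026newton} add an explicit preconditioner built from the inputs. To our knowledge, no rate polylogarithmic in the condition number was known for the plain polar update on general least-squares problems.

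\textbf{Stepsize schedules.} Long steps accelerate GD by polynomial factors \citep{agarwal2021fractal,altschuler2025silver}. They give a logarithmic dependence on the condition number when the spectrum consists of a few tight clusters \citep{oymak2021super,kelner2022big}. We assume nothing about the spectrum. Our schedule and the form of our least-squares rate resemble the geometric cycles of shifts in the alternating direction method of \citet{peaceman1955numerical}, which solves shifted linear systems at every step. The proofs use an inequality of \citet{powers1970free} and the logarithmic Lipschitz bound for the matrix absolute value due to \citet{davies1988lipschitz}, which we reprove with an explicit constant.

\section{Preliminaries}

\textbf{Notation.} We write $\|\cdot\|_*$, $\|\cdot\|_\op$ and $\|\cdot\|_\F$ for the nuclear, spectral and Frobenius norms, $\langle\cdot,\cdot\rangle$ for the trace inner product, $\circ$ for the entrywise product and $A^\dagger$ for the pseudoinverse. The modulus of $G$ is $|G|=(G^\top G)^{1/2}$. The positive part of a symmetric matrix $X$ is $X_+=(X+|X|)/2$. The notation $\tilde O$ hides powers of logarithms, which the formal statements make explicit.

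\subsection{Optimization problem}

We minimize $f(W)=\E_\xi[f(W;\xi)]$ over $W\in\R^{m\times n}$. Unless stated otherwise, $m\ge n$. For $m\le n$ the results apply after transposing, with $\Lambda$ acting on the left. Let $f^*=\inf f>-\infty$ and $\Delta=f(W_0)-f^*$.

\begin{assumption}[Spectral norm Lipschitz smooth]\label{ass:smooth}
For all $W,W'$, $\|\nabla f(W')-\nabla f(W)\|_*\le L_*\|W'-W\|_\op$.
\end{assumption}

\begin{assumption}[Distance to a repeated block]\label{ass:block}
There are a positive semidefinite $\Lambda\in\R^{n\times n}$ and a number $\delta\in[0,L_*]$ such that, for all $W,W'$,
\[
\|\nabla f(W')-\nabla f(W)-(W'-W)\Lambda\|_*\le\delta\|W'-W\|_\op .
\]
\end{assumption}

For twice continuously differentiable $f$, this says that every Hessian is within $\delta$ of $I_m\otimes\Lambda$, as a map from the spectral norm to the nuclear norm. Assumption~\ref{ass:smooth} implies Assumption~\ref{ass:block} with $\Lambda=0$ and $\delta=L_*$, so the second assumption introduces a parameter without excluding any function.

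\begin{assumption}[Bounded variance]\label{ass:variance}
For all $W$, $\E[\nabla f(W;\xi)]=\nabla f(W)$ and $\E\|\nabla f(W;\xi)-\nabla f(W)\|_\F^2\le\sigma^2$.
\end{assumption}

\subsection{Muon}

\begin{algorithm}[h]
\caption{Muon without momentum}\label{alg:muon}
\begin{algorithmic}[1]
\State \textbf{Input}: $W_0$, stepsizes $\{\eta_t\}$, batch size $B$
\For{$t=0,1,\dots,T-1$}
\State $G_t=\frac1B\sum_{i=1}^B\nabla f(W_t;\xi_{t,i})$ with fresh independent samples (or $G_t=\nabla f(W_t)$)
\State Compute a thin SVD $G_t=U_tS_tV_t^\top$ and set $O_t=U_tV_t^\top$
\State $W_{t+1}=W_t-\eta_tO_t$
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:muon} is Muon with momentum parameter zero. With exact gradients, it is the Simplified Muon of \citet{shen2026muon}. We keep all $n$ singular vectors, so that
\begin{equation}\label{eq:polar}
G_t=O_tP_t,\qquad O_t^\top O_t=I_n,\qquad P_t:=|G_t|.
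\end{equation}
If $G_t$ is rank deficient, any choice of thin SVD is allowed. \citet{shen2026muon} use the compact SVD, which drops the zero singular values. The two conventions agree when $G_t$ has full rank; see also Proposition~\ref{prop:generic}.

All our schedules are concatenations of \emph{sweeps}. The sweep with peak $\rho>0$ and $K$ levels is the sequence of $2K$ stepsizes
\[
\Sweep(\rho,K):\qquad 2^{1-K}\rho,\ 2^{1-K}\rho,\ \dots,\ \tfrac{\rho}{4},\ \tfrac{\rho}{4},\ \tfrac{\rho}{2},\ \tfrac{\rho}{2},\ \rho,\ \rho .
\]

\section{Convergence Analysis of Muon}

We treat exact repeated blocks first, then general smooth losses, and then lower bounds. All proofs are in the Appendix.

\subsection{Repeated-block Hessians}\label{sec:ls}

Consider the loss
\begin{equation}\label{eq:ls}
f(W)=f^*+\tfrac12\tr\big((W-W^*)\Lambda(W-W^*)^\top\big),\qquad \Lambda\succeq0,\quad\Lambda\ne0,
\end{equation}
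with exact gradients. Every least-squares loss $\frac12\|WZ-Z'\|_\F^2$ with $Z\neq0$ has this form, with $\Lambda=ZZ^\top$. By \eqref{eq:polar}, $G_{t+1}=G_t-\eta_tO_t\Lambda=O_t(P_t-\eta_t\Lambda)$. The moduli therefore obey the closed recursion
\begin{equation}\label{eq:recursion}
P_{t+1}=|P_t-\eta_t\Lambda|,
\end{equation}
a matrix form of the scalar recursion in \citet{gonon2026insights}. The matrices $P_t$ and $\Lambda$ need not commute. Two equal steps can nevertheless be described exactly.

\begin{lemma}[Two equal steps]\label{lem:pair}
Let $P,\Lambda\succeq0$ and $\eta\ge0$. Put $Y=(P-\eta\Lambda)_+$ and $Q=|P-\eta\Lambda|-\eta\Lambda$. Then
\[
Q^2=P^2-2\eta(\Lambda Y+Y\Lambda)\qquad\text{and}\qquad |Q|\succeq Q\succeq Y-\eta\Lambda .
\]
\end{lemma}

Two steps of length $\eta$ send $P_0=P$ to $P_2=|Q|$. Taking traces gives $\|G_0\|_\F^2-\|G_2\|_\F^2=4\eta\tr(\Lambda Y)\ge0$, so no stepsize is too large. Moreover, $\frac{d}{d\eta}\|Y\|_\F^2=-2\tr(\Lambda Y)$, and $Y=0$ for large $\eta$ by \eqref{eq:dominated} below. Hence
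\begin{equation}\label{eq:integral}
\int_0^\infty\big(\|G_0\|_\F^2-\|G_2\|_\F^2\big)\,\frac{d\eta}{\eta}=2\|G_0\|_\F^2 ,
\end{equation}
whatever $\Lambda$ is. This suggests trying all dyadic stepsizes. The second part of Lemma~\ref{lem:pair} allows us to try them one after another, in increasing order.

\begin{theorem}\label{thm:ls}
Apply Algorithm~\ref{alg:muon} to \eqref{eq:ls} with exact gradients, from any $W_0$. Let $W_T$ be the iterate after $N$ sweeps, numbered $k=0,\dots,N-1$.
\begin{enumerate}
\item \textbf{Linear rate.} Let $\mu$ be the smallest nonzero eigenvalue of $\Lambda$, let $g\ge\|\nabla f(W_0)\|_\F$, and let $K=\lceil\log_2(8\|\Lambda\|_\F/\mu)\rceil$. If sweep $k$ is $\Sweep(2^{-k/2}g/(2\mu),K)$, then $T=2KN$ and
\[
\|\nabla f(W_T)\|_\F^2\le2^{-N}g^2 .
\]
\item \textbf{No condition number.} Let $D_\F\ge\|W_0-W^*\|_\F$. If sweep $k$ is $\Sweep(D_\F/2,\,3+\lceil k/2\rceil)$, then
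\[
f(W_T)-f^*\le6\,\|\Lambda\|_\F D_\F^2\;2^{-\sqrt{T/2}} .
\]
\end{enumerate}
\end{theorem}

With $\kappa=\|\Lambda\|_\op/\mu$, the first schedule reaches $\|\nabla f\|_\F\le\epsilon g$ in $O(\log(2n\kappa)\log(1/\epsilon))$ iterations. The second schedule does not depend on $\Lambda$ at all. For this loss, the shape condition $m\ge n$ can be replaced by a low-rank condition on the block.

\begin{proposition}\label{prop:generic}
Let $m,n$ be arbitrary and $\operatorname{rank}\Lambda\le m$. Fix either schedule of Theorem~\ref{thm:ls}, and run Muon with the compact SVD. Then the conclusion of the theorem holds for Lebesgue-almost every $W_0$ that satisfies its hypothesis.
\end{proposition}

\subsubsection{Comparison with GD}\label{sec:compare}

Call a method a \emph{span method} if $W_t-W_0$ lies in the linear span of the earlier gradients. This includes GD with any stepsizes, heavy ball, Nesterov's method and conjugate gradients. We recall the following lower bound \citep[Theorem~2.1.7 and its proof]{nesterov2004introductory}. For $T\ge1$ and $d\ge2T+1$, there are $x_0,x^*\in\R^d$ with $\|x_0-x^*\|_2=1$ and a matrix $0\preceq A\preceq I_d$ such that every span method started at $x_0$ satisfies
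\begin{equation}\label{eq:nesterov}
\tfrac12(x_t-x^*)^\top A(x_t-x^*)\ge\frac{3}{32(T+1)^2}\qquad\text{for all }t\le T
\end{equation}
on this quadratic. Take $m=n=2T+1$ and $\Lambda=A$, and let $W_0-W^*$ have the single nonzero row $(x_0-x^*)^\top$. Span methods change only that row, so they need $\Omega(\epsilon^{-1/2})$ iterations to reach a loss $\epsilon\asymp T^{-2}$. By Theorem~\ref{thm:ls}, Algorithm~\ref{alg:muon} needs $O(\log^2(1/\epsilon))$.

For comparison, the bound of \citet{shen2026muon} for \eqref{eq:ls} is $O(\|\Lambda\|_*D_\op^2/T)$, assuming that the iterates stay within $D_\op$ of $W^*$. Their refinement through the directional curvature $J_t$ does not improve it here, since $J_t=\tr(O_t\Lambda O_t^\top)=\|\Lambda\|_*$ at every step. After transposing, their quadratic experiment ($15\times20$, with a $15\times15$ block) is a problem covered by Theorem~\ref{thm:ls}. Their MNIST regressions, with $10$ or $100$ outputs and $784$ features, are not.

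\subsection{Spectral norm Lipschitz smooth}\label{sec:general}

We now allow any smooth loss and inexact gradients. We assume $\delta>0$, which loses nothing because $\delta$ may be increased. We repeat a single sweep $\Sweep(\rho,K)$, with
\begin{equation}\label{eq:params}
K=\Big\lceil\log_2\frac{8nL_*}{\delta}\Big\rceil,\qquad B\ge\frac{(2K+1)^2n\sigma^2}{\delta^2\rho^2},
\end{equation}
and write $W^{(k)}=W_{2Kk}$ for the iterate after $k$ sweeps.

The Frobenius norm is no longer a suitable potential, since passing from it to the nuclear norm can lose a factor $\sqrt n$. In Appendix~\ref{app:lemmas} we construct a potential that still decreases over two exact equal steps and is bounded by the nuclear norm up to a logarithm. With it, a whole sweep behaves like one step of length $\rho$ on a function with smoothness constant $\tilde O(\delta)$.

\begin{proposition}[Descent over one sweep]\label{prop:sweep}
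Let Assumptions~\ref{ass:smooth} and~\ref{ass:block} hold, and let $K$ be as in \eqref{eq:params}. There is a function $\Psi$, depending only on $\Lambda$, $\delta$ and $L_*$, with $0\le\Psi(G)\le3K^2\|G\|_*$ and the following property. Run $\Sweep(\rho,K)$ from any $W_0$ with arbitrary gradient estimates $G_0,\dots,G_{2K}$, and put
\[
e_t=\|G_t-\nabla f(W_t)\|_*,\qquad \omega=12K^3\Big(4\delta\rho+\sum_{t=0}^{2K}e_t\Big).
\]
Then $f(W_{2K})\le f(W_0)+\rho\omega$, and
\[
f(W_{2K})+\rho\Psi(G_{2K})\le f(W_0)+\Big(1-\frac1{6K^2}\Big)\rho\Psi(G_0)-\frac\rho2\|\nabla f(W_0)\|_*+\rho\omega .
\]
\end{proposition}

\begin{theorem}\label{thm:nonconvex}
Let Assumptions~\ref{ass:smooth}, \ref{ass:block} and~\ref{ass:variance} hold. If Algorithm~\ref{alg:muon} runs $2N$ sweeps with parameters \eqref{eq:params} and $N\ge6K^2$, then
\[
\frac1N\sum_{k=N}^{2N-1}\E\|\nabla f(W^{(k)})\|_*\le\frac{2\Delta}{\rho N}+241K^3\delta\rho+\sqrt{2L_*\Delta}\;e^{-N/(6K^2)} .
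\]
\end{theorem}

\begin{corollary}\label{cor:nonconvex}
Let $\delta\ge0$, $0<\epsilon\le\sqrt{2L_*\Delta}$ and $\ell=\log_2(32nL_*\Delta/\epsilon^2)$. The parameters can be chosen so that the average in Theorem~\ref{thm:nonconvex} is at most $\epsilon$, with
\[
T=O\Big(\Big(1+\frac{\delta\Delta}{\epsilon^2}\Big)\ell^4\Big)\ \text{iterations}\qquad\text{and batch size}\qquad B=O\Big(1+\frac{n\sigma^2}{\epsilon^2}\ell^8\Big).
\]
\end{corollary}

For function values we use the two assumptions of \citet{shen2026muon}, the second only between sweeps.

\begin{assumption}[Star convex, bounded iterates]\label{ass:star}
There is a minimizer $W^*$ such that $\langle\nabla f(W),W-W^*\rangle\ge f(W)-f^*$ for all $W$, and $\|W^{(k)}-W^*\|_\op\le D_\op$ for all $k$, almost surely.
\end{assumption}

\begin{theorem}\label{thm:star}
Let Assumptions~\ref{ass:smooth}, \ref{ass:block}, \ref{ass:variance} and~\ref{ass:star} hold. If Algorithm~\ref{alg:muon} runs $N$ sweeps with parameters \eqref{eq:params} and $\rho\le D_\op/(3K^2)$, then
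\[
\E f(W^{(N)})-f^*\le2L_*D_\op^2\,e^{-\rho N/(2D_\op)}+120K^3\delta\rho D_\op .
\]
\end{theorem}

\begin{corollary}\label{cor:star}
Let $\delta\ge0$, $0<\epsilon\le L_*D_\op^2$ and $\ell=\log_2(16nL_*D_\op^2/\epsilon)$. The parameters can be chosen so that the bound in Theorem~\ref{thm:star} is at most $\epsilon$, with
\[
T=O\Big(\Big(1+\frac{\delta D_\op^2}{\epsilon}\Big)\ell^5\Big)\ \text{iterations}\qquad\text{and batch size}\qquad B=O\Big(1+\frac{n\sigma^2D_\op^2}{\epsilon^2}\ell^8\Big).
\]
\end{corollary}

\subsubsection{Comparison with GD}

Table~\ref{tab:rates} collects the rates. The constant $L_*$ now enters only through logarithms. We have not optimized these logarithms or the constants, and the new bounds are better only when $L_*/\delta$ exceeds them.

\begin{table}[h]
\centering
\caption{Iteration complexity (sample complexity in the last row). Stationarity is measured in the nuclear norm, and $L$ is the Frobenius norm smoothness constant. The first two columns are as in \citet{shen2026muon}.}\label{tab:rates}
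\smallskip
\begin{tabular}{@{}llll@{}}
\toprule
 & (S)GD & Muon, earlier & Muon with sweeps\\
\midrule
Nonconvex & $O(nL\Delta\epsilon^{-2})$ & $O(L_*\Delta\epsilon^{-2})$ & $\tilde O(1+\delta\Delta\epsilon^{-2})$\\
Star convex & $O(LD_\F^2\epsilon^{-1})$ & $O(L_*D_\op^2\epsilon^{-1})$ & $\tilde O(1+\delta D_\op^2\epsilon^{-1})$\\
Stochastic nonconvex & $O(n^2L\sigma^2\Delta\epsilon^{-4})$ & $O(nL_*\sigma^2\Delta\epsilon^{-4})$ & $\tilde O\big((1+\delta\Delta\epsilon^{-2})(1+n\sigma^2\epsilon^{-2})\big)$\\
\bottomrule
\end{tabular}
\end{table}

As a first example, let $f(W)=\frac12\|WZ-Z'\|_\F^2+h(W)$, where $h$ is a possibly nonconvex penalty that is $\delta$-smooth in the spectral norm. Up to logarithms, the bound for $f$ is the usual bound with the smoothness constant of $h$ alone, whatever the data are. As a second example, let $f(W)=\sum_il_i(Wz_i)$, where $\|\nabla^2l_i-a_iI_m\|_\op\le\theta a_i$ everywhere for some $a_i\ge0$. Put $\Lambda=\sum_ia_iz_iz_i^\top$. Sample $i$ contributes a rank-one term of norm at most $\theta a_i\|z_i\|_2^2\|W'-W\|_\op$ to the residual in Assumption~\ref{ass:block}. So we may take $\delta=\theta\tr\Lambda$ and $L_*=(1+\theta)\tr\Lambda$: only the anisotropy $\theta$ of the output losses is charged.

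The term $\delta\Delta\epsilon^{-2}$ cannot be improved by any method. In sufficiently high dimension, every first-order method needs $\Omega(\delta\Delta\epsilon^{-2})$ queries to find an $\epsilon$-stationary point of a $\delta$-smooth function of a vector \citep{carmon2020lower}. Such a function, applied to the first column of $W$, satisfies Assumption~\ref{ass:block} with $\Lambda=0$, and the nuclear norm of its gradient is the Euclidean one. The iteration count of Corollary~\ref{cor:nonconvex} is thus optimal up to logarithms when $m$ is large.

\subsection{Without sweeps or without low rank}

Constant and decaying stepsizes cannot give the rates above, even on $2\times2$ quadratics.

\begin{theorem}\label{thm:monotone}
Let $T\ge1$, $D,L_*>0$ and $0\le\delta\le L_*/3$, and fix stepsizes $D/2\ge\eta_0\ge\dots\ge\eta_{T-1}\ge0$. There are a strongly convex quadratic on $\R^{2\times2}$ satisfying Assumptions~\ref{ass:smooth} and~\ref{ass:block}, and a point $W_0$ with $\|W_0-W^*\|_\F\le D$, such that Algorithm~\ref{alg:muon} with exact gradients satisfies $\|W_t-W^*\|_\op\le D$ and
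\[
f(W_t)-f^*\ge\max\Big\{\frac{L_*D^2}{3700\,T^2},\ \frac{\sqrt{\delta L_*}\,D^2}{500\,T}\Big\}\qquad\text{for all }t\le T .
\]
If $\delta=0$, the quadratic has the form \eqref{eq:ls}.
\end{theorem}

On least squares, with the same cap $D/2$ on the stepsize, a prescribed nonincreasing schedule therefore needs $\Omega(\epsilon^{-1/2})$ iterations, while sweeps need $O(\log^2(1/\epsilon))$. The rank condition of Proposition~\ref{prop:generic} is also needed, whatever the schedule.

\begin{theorem}\label{thm:wide}
Let $m,T\ge1$ and $n=m+2T$, and fix any stepsizes. There are a loss \eqref{eq:ls} on $\R^{m\times n}$ with $\|\Lambda\|_\op\le1$, and a point $W_0$ with $\|W_0-W^*\|_\op=1$, such that for all $t\le T$ the Muon gradient $G_t=\nabla f(W_t)$ has full rank and
\[
f(W_t)-f^*\ge\frac3{32(T+1)^2} .
\]
\end{theorem}

A worst-case polylogarithmic complexity is thus impossible once $n$ exceeds $m$ by more than a polylogarithmic amount.

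\section{Conclusions and future directions}

On square and tall matrices, Muon with sweeps removes a repeated Hessian block at a logarithmic cost, without estimating it. What remains in the rate is the distance of the Hessian from such a block. This gives an exponential separation from GD on least squares, and an exponential separation between sweeps and nonincreasing schedules for Muon itself.

The results concern exact polar factors without momentum, and we report no experiments. They give no improvement when $\delta$ is comparable to $L_*$, as happens for a Kronecker Hessian $A\otimes\Lambda$ with $A$ far from a multiple of the identity. It would be interesting to determine the dependence on $\Lambda$ in that case, and to find a counterpart of \eqref{eq:integral} for momentum or for a fixed number of Newton--Schulz steps.

\newpage
\appendix
\section*{Appendix}

Appendix~\ref{app:lemmas} proves Lemma~\ref{lem:pair} and three matrix lemmas. Appendix~\ref{app:ls} treats least squares and uses only Lemma~\ref{lem:pair}. Appendices~\ref{app:nonconvex} and~\ref{app:star} treat the nonconvex and star convex cases, and Appendix~\ref{app:lower} contains the lower bounds.

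\section{Lemmas}\label{app:lemmas}

We use two elementary facts about a symmetric matrix $S$. First, $\tr S_+=\max_{0\preceq\Pi\preceq I}\langle S,\Pi\rangle$. Hence $\tr S_+\ge\tr S$, and $S\mapsto\tr S_+$ is nondecreasing in the semidefinite order and $1$-Lipschitz in the nuclear norm. Second, for every $Y\succeq0$,
\begin{equation}\label{eq:pospart}
\|S_+\|_\F^2\ge2\langle S_+,Y\rangle-\|Y\|_\F^2\ge2\langle S,Y\rangle-\|Y\|_\F^2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Let $X=P-\eta\Lambda$. Then
\[
P^2=X^2+\eta(\Lambda X+X\Lambda)+\eta^2\Lambda^2,\qquad
Q^2=X^2-\eta(\Lambda|X|+|X|\Lambda)+\eta^2\Lambda^2 .
\]
Subtract and use $X+|X|=2Y$. The second claim follows from the symmetry of $Q$ and from $|X|\succeq X_+$.
\end{proof}

\begin{lemma}\label{lem:trace}
For $A_1,A_2\succeq0$,
\begin{align}
\tr(A_1-A_2)_+&\ge\tr A_1-\|A_1^{1/2}A_2^{1/2}\|_*,\label{eq:ps}\\
\big(\tr\sqrt{A_1+A_2}\big)^2&\ge\big(\tr\sqrt{A_1}\big)^2+\big(\tr\sqrt{A_2}\big)^2.\label{eq:super}
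\end{align}
\end{lemma}

\begin{proof}
Both are standard. The inequality of \citet{powers1970free} states that $\|A_1-A_2\|_*\ge\|A_1^{1/2}-A_2^{1/2}\|_\F^2$. Therefore
\[
\tr(A_1-A_2)_+=\tfrac12\big(\|A_1-A_2\|_*+\tr A_1-\tr A_2\big)\ge\tr A_1-\tr(A_1^{1/2}A_2^{1/2}),
\]
which gives \eqref{eq:ps}. For \eqref{eq:super}, let $H=(A_1+A_2+sI)^{1/2}$ with $s>0$. By Cauchy--Schwarz,
\[
\big(\tr\sqrt{A_i}\big)^2=\langle H^{1/2},H^{-1/2}A_i^{1/2}\rangle^2\le\tr H\cdot\tr(H^{-1}A_i).
\]
The sum over $i=1,2$ is at most $(\tr H)^2$. Let $s\to0$.
\end{proof}

The next bound is due to \citet{davies1988lipschitz}, up to the constant. The proof uses the dyadic decomposition of a triangular pattern, as in \citet{kwapien1970main}.

\begin{lemma}\label{lem:modulus}
For $G,G'\in\R^{m\times n}$ with $m\ge n$, we have $\big\||G'|-|G|\big\|_*\le\gamma\|G'-G\|_*$, where $\gamma=2\log_2(2n)$.
\end{lemma}

\begin{proof}
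By continuity we may assume that $G$ has full rank. Then $G(s)=G+s(G'-G)$ has full rank for all but finitely many $s$. The map $P(s)=|G(s)|$ is continuous, and it is smooth away from those values, so it suffices to bound its derivative there.

Let $G(s)=U\Sigma V^\top$ with $0<\sigma_1\le\dots\le\sigma_n$, and let $H=U^\top(G'-G)V$, so that $\|H\|_*\le\|G'-G\|_*$. Differentiating $P(s)^2=G(s)^\top G(s)$ gives
\[
V^\top\dot PV=\Gamma\circ H+(\Gamma\circ H)^\top,\qquad
\Gamma_{ij}=\frac{\sigma_i}{\sigma_i+\sigma_j}=\int_0^\infty\mathbf 1\{\sigma_j<\tau\sigma_i\}\frac{d\tau}{(1+\tau)^2}.
\]
The measure $d\tau/(1+\tau)^2$ has mass one. For fixed $\tau$, row $i$ of the indicator matrix is the indicator of an initial segment $\{1,\dots,k_i\}$. The binary expansion of $k_i$ splits this segment into intervals $(a2^b,(a+1)2^b]$, with at most one for each $b\in\{0,\dots,\lfloor\log_2n\rfloor\}$.

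For fixed $b$, entrywise multiplication by the resulting pattern has the form $H\mapsto\sum_a\Pi_aH\Pi_a'$. Here $\Pi'_a$ projects onto the $a$-th interval and $\Pi_a$ onto the rows that use it, so each family consists of mutually orthogonal projections. The sum equals $\E[(\sum_as_a\Pi_a)H(\sum_as_a\Pi_a')]$ for independent uniform signs $s_a$, and its nuclear norm is therefore at most $\|H\|_*$. Summing over $b$ and integrating over $\tau$ gives $\|\Gamma\circ H\|_*\le\log_2(2n)\|H\|_*$.
\end{proof}

We now construct the potential. Its kernel is chosen to turn the term $\Lambda Y+Y\Lambda$ of Lemma~\ref{lem:pair}, which can be indefinite, into a positive semidefinite matrix.

\begin{lemma}\label{lem:potential}
Let $\Lambda=\diag(\lambda_1,\dots,\lambda_n)\succ0$ have condition number $\kappa$. For matrices $G$ with $n$ columns, define
\[
\Phi(G)=\tr\sqrt{C\circ(G^\top G)},\qquad C_{ij}=\frac{2\sqrt{\lambda_i\lambda_j}}{\lambda_i+\lambda_j}.
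\]
\begin{enumerate}
\item $\Phi$ is a seminorm, and $\Phi(G)$ depends only on $|G|$.
\item $\Phi(G)\le2\sqrt{1+\log_9\kappa}\;\|G\|_*$.
\item With $P,Y,Q$ as in Lemma~\ref{lem:pair} and $\varphi=\|Y^{1/2}(\eta\Lambda)^{1/2}\|_*$, we have $\Phi(Q)^2\le\Phi(P)^2-4\varphi^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For any $c>0$, the numbers $z_i=(\lambda_i-c)/(\lambda_i+c)$ lie in $(-1,1)$ and satisfy
\begin{equation}\label{eq:kernel}
C_{ij}=\frac{\sqrt{(1-z_i^2)(1-z_j^2)}}{1-z_iz_j}=\sum_{k\ge0}\Big(z_i^k\sqrt{1-z_i^2}\Big)\Big(z_j^k\sqrt{1-z_j^2}\Big).
\end{equation}
Thus $C\succeq0$. Write $C=\sum_{k=1}^nc_kc_k^\top$. Then $\Phi(G)$ is the nuclear norm of the matrix obtained by stacking $G\diag(c_1),\dots,G\diag(c_n)$ vertically. This matrix is linear in $G$, which proves the first claim.

For the second claim, group the indices according to $9^b\le\lambda_i/\lambda_{\min}<9^{b+1}$. There are at most $1+\log_9\kappa$ groups. In group $b$, the choice $c=3\cdot9^b\lambda_{\min}$ gives $|z_i|\le1/2$. Let $u$ be a unit vector and let $v_b$ be supported on group $b$. By \eqref{eq:kernel}, $C\circ(v_bv_b^\top)=\sum_{k\ge0}w_kw_k^\top$ with $\|w_k\|_2\le2^{-k}\|v_b\|_2$. The nuclear norm of a matrix is at most the sum of the norms of its rows, so
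\[
\Phi(uv_b^\top)=\tr\sqrt{\textstyle\sum_kw_kw_k^\top}\le\sum_k\|w_k\|_2\le2\|v_b\|_2 .
\]
For a unit vector $v=\sum_bv_b$, this gives $\Phi(uv^\top)\le2\sum_b\|v_b\|_2\le2\sqrt{1+\log_9\kappa}$. Apply this bound to each term in an SVD of $G$.

For the third claim, note that $C\circ(\Lambda Y+Y\Lambda)=2\Lambda^{1/2}Y\Lambda^{1/2}$. Lemma~\ref{lem:pair} then gives
\[
C\circ P^2=C\circ Q^2+4\eta\Lambda^{1/2}Y\Lambda^{1/2}.
\]
Both terms on the right are positive semidefinite, and the square root of the last one has trace $2\varphi$. Apply \eqref{eq:super}.
\end{proof}

\section{Least Squares}\label{app:ls}

\subsection{Proof of Theorem~\ref{thm:ls}}

\begin{proof}
For a point $W$ with gradient $G=(W-W^*)\Lambda$ and modulus $P=|G|$, let $d(W)=\|G\Lambda^\dagger\|_\F$. Then
\begin{equation}\label{eq:dist}
d(W)\le\min\{\|W-W^*\|_\F,\ \|G\|_\F/\mu\},\qquad f(W)-f^*=\tfrac12\langle G,G\Lambda^\dagger\rangle\le\tfrac12\|G\|_\F\,d(W).
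\end{equation}
Since $G=(G\Lambda^\dagger)\Lambda$, we have $P^2\preceq d(W)^2\Lambda^2$. The square root is operator monotone, so
\begin{equation}\label{eq:dominated}
P\preceq d(W)\Lambda .
\end{equation}
Also $d(W)^2=\tr((\Lambda^\dagger)^2P^2)$. By \eqref{eq:recursion} and Lemma~\ref{lem:pair}, two equal steps decrease this quantity by $4\eta\tr(\Lambda^\dagger Y)\ge0$. Hence $d$ does not increase over a pair of equal steps.

\textbf{One sweep.} Run $\Sweep(\rho,K)$ from a point $W$ with $d(W)\le2\rho$. Let $\alpha_j=2^{j+1-K}\rho$ for $0\le j\le K$, so that pair $j$ has stepsize $\alpha_j$ for $j<K$ and $\alpha_K=2\rho$. Let $\bar P_j$ be the modulus of the gradient after $j$ pairs, and let $Y_j=(\bar P_j-\alpha_j\Lambda)_+$. By Lemma~\ref{lem:pair}, for $j<K$,
\[
\|\bar P_j\|_\F^2-\|\bar P_{j+1}\|_\F^2=4\alpha_j\tr(\Lambda Y_j),\qquad
\bar P_{j+1}-\alpha_{j+1}\Lambda\succeq Y_j-3\alpha_j\Lambda .
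\]
Applying \eqref{eq:pospart} with $S=\bar P_{j+1}-\alpha_{j+1}\Lambda$ and $Y=Y_j$, we get
\[
\|Y_{j+1}\|_\F^2\ge\|Y_j\|_\F^2-6\alpha_j\tr(\Lambda Y_j)=\|Y_j\|_\F^2-\tfrac32\big(\|\bar P_j\|_\F^2-\|\bar P_{j+1}\|_\F^2\big).
\]
At the end of the sweep $d$ is still at most $2\rho=\alpha_K$, so $Y_K=0$ by \eqref{eq:dominated}. At the start, \eqref{eq:pospart} with $Y=\bar P_0$ gives $\|Y_0\|_\F^2\ge\|\bar P_0\|_\F^2-2\alpha_0\|\Lambda\|_\F\|\bar P_0\|_\F$. Summing over $j$ yields
\[
\|\bar P_K\|_\F^2\le\|\bar P_0\|_\F^2-\tfrac23\|Y_0\|_\F^2\le\tfrac13\|\bar P_0\|_\F^2+\tfrac43\alpha_0\|\Lambda\|_\F\|\bar P_0\|_\F .
\]
In particular, for any $\bar g$,
\begin{equation}\label{eq:halving}
d(W)\le2\rho,\quad\|\bar P_0\|_\F\le\bar g,\quad2^{1-K}\rho\le\frac{\bar g}{8\|\Lambda\|_\F}\qquad\Longrightarrow\qquad\|\bar P_K\|_\F^2\le\frac{\bar g^2}{2}.
\end{equation}

\textbf{Linear rate.} Suppose that the gradient has Frobenius norm at most $\bar g=2^{-k/2}g$ before sweep $k$. Then $d\le\bar g/\mu=2\rho$ by \eqref{eq:dist}, and $2^{1-K}\rho=2^{-K}\bar g/\mu\le\bar g/(8\|\Lambda\|_\F)$. So \eqref{eq:halving} applies, and the claim follows by induction.

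\textbf{No condition number.} Here $d\le D_\F=2\rho$ between any two sweeps, and $\|G_0\|_\F\le\|\Lambda\|_\F D_\F$. The smallest stepsize of sweep $k$ is at most $2^{-k/2}D_\F/8$. By induction, \eqref{eq:halving} applies to sweep $k$ with $\bar g=2^{-k/2}\|\Lambda\|_\F D_\F$. By \eqref{eq:dist},
\[
f(W_T)-f^*\le\tfrac12\,2^{-N/2}\|\Lambda\|_\F D_\F^2 .
\]
Finally, $T\le\sum_{k<N}(k+7)\le(N+7)^2/2$. Thus $N/2\ge\sqrt{T/2}-7/2$, and the claim follows from $2^{5/2}<6$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:generic}}

\begin{proof}
Let $p=\operatorname{rank}\Lambda\le m$, and let the columns of $V\in\R^{n\times p}$ be an orthonormal basis of the range of $\Lambda$. Then $G_t=\tilde G_tV^\top$, where $\tilde G_t=(W_t-W^*)V\tilde\Lambda$ and $\tilde\Lambda=V^\top\Lambda V\succ0$. The matrices $W_tV$ are the iterates of Muon with the compact SVD on an $m\times p$ problem with the same losses and gradient norms. They coincide with a run of Algorithm~\ref{alg:muon} if the sequence defined by $P_0=|\tilde G_0|$ and $P_{t+1}=|P_t-\eta_t\tilde\Lambda|$ is never singular. We show that this holds for almost every $W_0$.

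Let $\mathcal N$ be a null set of symmetric $p\times p$ matrices. Its image $\mathcal N'$ under squaring is also null. The polynomial maps $P\mapsto(P-\eta_t\tilde\Lambda)^2$ and $W_0\mapsto\tilde G_0^\top\tilde G_0$ have surjective derivative at some point, hence almost everywhere. The preimages of $\mathcal N'$ under these maps are therefore null. They contain the preimages of $\mathcal N$ under $P\mapsto|P-\eta_t\tilde\Lambda|$ and $W_0\mapsto P_0$, respectively. Starting from the null set of singular matrices and pulling back $t+1$ times shows that $P_t$ is nonsingular for almost every $W_0$. Take the union of the exceptional sets over $t$.
\end{proof}

\section{Nonconvex}\label{app:nonconvex}

\subsection{Proof of Proposition~\ref{prop:sweep}}

\begin{proof}
\textbf{The potential.} Taking $W'-W$ with orthonormal columns in Assumptions~\ref{ass:smooth} and~\ref{ass:block} shows that $\tr\Lambda\le L_*+\delta$. Replace $\Lambda$ by $\Lambda+(\delta/n)I_n$. The new matrix satisfies $\lambda_{\min}\ge\delta/n$, $\tr\Lambda\le3L_*$ and
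\begin{equation}\label{eq:residual}
\|\nabla f(W+V)-\nabla f(W)-V\Lambda\|_*\le2\delta\|V\|_\op\qquad\text{for all }W,V.
\end{equation}
We work in an orthonormal eigenbasis of $\Lambda$, which changes neither the norms nor the algorithm. Let $\Phi$ be as in Lemma~\ref{lem:potential}, and let $x=nL_*/\delta\ge1$. The condition number of $\Lambda$ is at most $3x$, and
\[
4(1+\log_9(3x))=6+4\log_9x\le6+2\log_2x\le2K .
\]
Hence $\Phi(G)\le\chi\|G\|_*$ with $\chi=\sqrt{2K}$. Define $\Psi=\frac32K\chi\Phi$, so that $0\le\Psi(G)\le3K^2\|G\|_*$. The constant of Lemma~\ref{lem:modulus} satisfies $2\le\gamma\le2(K-2)$.

\textbf{One step.} Put $r_t=2\delta\eta_t+e_t+e_{t+1}$. By \eqref{eq:polar}, \eqref{eq:residual} and Lemma~\ref{lem:modulus},
\begin{align}
G_{t+1}&=O_t(P_t-\eta_t\Lambda)+R_t,& \|R_t\|_*&\le r_t,\label{eq:Gstep}\\
P_{t+1}&=|P_t-\eta_t\Lambda|+\Xi_t,& \|\Xi_t\|_*&\le\gamma r_t,\label{eq:Pstep}
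\end{align}
with $\Xi_t$ symmetric. Integrating \eqref{eq:residual} along the step, and using $\tr(O_t\Lambda O_t^\top)=\tr\Lambda$, gives
\begin{equation}\label{eq:fstep}
f(W_{t+1})\le f(W_t)-\eta_t\tr P_t+\eta_te_t+\tfrac12\eta_t^2\tr\Lambda+\delta\eta_t^2 .
\end{equation}

\textbf{One pair.} Fix $0\le j<K$, and let $t=2j$ and $\eta=\eta_t=\eta_{t+1}$. Let $X=P_t-\eta\Lambda$, $Y=X_+$ and $Q=|X|-\eta\Lambda$. Define
\[
y_j=\tr Y,\qquad\varphi_j=\|Y^{1/2}(\eta\Lambda)^{1/2}\|_*,\qquad\zeta_j=\gamma(r_t+r_{t+1}),
\]
and write $\Phi_j=\Phi(G_{2j})$ for $0\le j\le K$. We claim that
\begin{align}
\Phi_{j+1}&\le\sqrt{\Phi_j^2-4\varphi_j^2}+\chi\zeta_j,\label{eq:pairA}\\
y_{j+1}&\ge y_j-\sqrt3\,\varphi_j-\zeta_j\qquad(j\le K-2),\label{eq:pairB}\\
f(W_{t+2})&\le f(W_t)-2\eta y_j+\eta\zeta_j.\label{eq:pairC}
\end{align}
By \eqref{eq:Gstep} and \eqref{eq:Pstep}, $G_{t+2}=O_{t+1}Q+O_{t+1}\Xi_t+R_{t+1}$. Lemma~\ref{lem:potential} now gives \eqref{eq:pairA}. Next, using \eqref{eq:Pstep} twice,
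\[
P_{t+2}-2\eta\Lambda\succeq P_{t+1}-3\eta\Lambda+\Xi_{t+1}\succeq Y-3\eta\Lambda+\Xi_t+\Xi_{t+1}.
\]
The next pair has stepsize $2\eta$, so $y_{j+1}\ge\tr(Y-3\eta\Lambda)_+-\zeta_j$, and \eqref{eq:ps} gives \eqref{eq:pairB}. Finally, add \eqref{eq:fstep} for the two steps, and use $\tr P_{t+1}\ge\tr|X|-r_t$, which follows from \eqref{eq:Gstep}:
\[
f(W_{t+2})-f(W_t)\le-\eta(\tr X+\tr P_{t+1})+\eta r_t\le-2\eta y_j+2\eta r_t .
\]
Since $\gamma\ge2$, this gives \eqref{eq:pairC}.

\textbf{One sweep.} Let $g=\|G_0\|_*$, $\zeta=\sum_{j<K}\zeta_j$ and $\nu=4\delta\rho+\sum_{t=0}^{2K}e_t$, so that $\omega=12K^3\nu$. The stepsizes of a sweep sum to less than $4\rho$, so
\begin{equation}\label{eq:zeta}
\zeta\le2\gamma\nu\le4(K-2)\nu .
\end{equation}
Sum \eqref{eq:pairC} over $j$ and keep only the decrease from the last pair:
\begin{equation}\label{eq:fsweep}
f(W_{2K})\le f(W_0)-2\rho y_{K-1}+\rho\zeta .
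\end{equation}
As $\zeta\le\omega$, this proves the first claim of the proposition.

The first stepsize satisfies $\eta_0\tr\Lambda\le2^{1-K}\rho\cdot3L_*\le\delta\rho$, so $y_0\ge g-\delta\rho$. Summing \eqref{eq:pairB} gives
\begin{equation}\label{eq:chain}
g\le y_{K-1}+\sqrt3\sum_{j<K}\varphi_j+\zeta+\delta\rho .
\end{equation}
It remains to bound the sum. By \eqref{eq:pairA}, $\Phi_j\le\chi(g+\zeta)$ for all $j$. With $\tilde\Phi_j=(\Phi_j^2-4\varphi_j^2)^{1/2}\le\Phi_j$, a second use of \eqref{eq:pairA} gives
\[
4\varphi_j^2=(\Phi_j+\tilde\Phi_j)(\Phi_j-\tilde\Phi_j)\le2\chi(g+\zeta)\big(\Phi_j-\Phi_{j+1}+\chi\zeta_j\big),
\]
and the last factor is nonnegative. Summing over $j$ and using the definition of $\Psi$,
\[
3K\sum_{j<K}\varphi_j^2\le(g+\zeta)\,\mathcal D,\qquad\mathcal D:=\Psi(G_0)-\Psi(G_{2K})+3K^2\zeta\ge0 .
\]
By Cauchy--Schwarz and the arithmetic--geometric mean inequality, $\sqrt3\sum_j\varphi_j\le\frac12(g+\zeta)+\frac12\mathcal D$. Inserting this in \eqref{eq:chain} and rearranging,
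\[
g\le2y_{K-1}+\Psi(G_0)-\Psi(G_{2K})+(3K^2+3)\zeta+2\delta\rho .
\]
Multiply by $\rho$ and combine with \eqref{eq:fsweep}:
\[
f(W_{2K})+\rho\Psi(G_{2K})\le f(W_0)+\rho\Psi(G_0)-\rho g+\rho\big((3K^2+4)\zeta+2\delta\rho\big).
\]
Now $g=\frac g2+\frac g2\ge\Psi(G_0)/(6K^2)+\frac12\|\nabla f(W_0)\|_*-\frac12e_0$. By \eqref{eq:zeta}, the error terms satisfy
\[
(3K^2+4)\zeta+2\delta\rho+\tfrac12e_0\le\Big(4(K-2)(3K^2+4)+\tfrac12\Big)\nu\le12K^3\nu=\omega .
\]
This proves the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nonconvex}}

\begin{proof}
For the analysis, draw one more gradient estimate at the last iterate. By Assumption~\ref{ass:variance} and \eqref{eq:params},
\[
\E e_t\le\sqrt n\,\E\|G_t-\nabla f(W_t)\|_\F\le\sigma\sqrt{n/B}\le\frac{\delta\rho}{2K+1}.
\]
So $\E\omega\le60K^3\delta\rho$ in every sweep. Let $q=1/(6K^2)$, $b=60K^3\delta\rho^2$ and
\[
u_k=\E f(W^{(k)})-f^*,\qquad v_k=\rho\,\E\Psi(G_{2Kk}),\qquad g_k=\E\|\nabla f(W^{(k)})\|_* .
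\]
Proposition~\ref{prop:sweep} gives $a_k:=u_k-u_{k+1}+b\ge0$ and
\begin{equation}\label{eq:master}
v_{k+1}\le(1-q)v_k-\tfrac\rho2g_k+a_k .
\end{equation}
Over the first $N$ sweeps this implies $v_N\le e^{-qN}v_0+\sum_{k<N}a_k$. Summing \eqref{eq:master} over the last $N$ sweeps,
\[
\frac\rho2\sum_{k=N}^{2N-1}g_k\le v_N+\sum_{k=N}^{2N-1}a_k\le e^{-qN}v_0+\Delta+2Nb .
\]
Smoothness gives $\|\nabla f(W_0)\|_*\le\sqrt{2L_*\Delta}$, so $v_0\le3K^2\rho(\sqrt{2L_*\Delta}+\delta\rho)$. Divide by $\rho N/2$ and use $N\ge6K^2$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:nonconvex}}

\begin{proof}
Replace $\delta$ by $\bar\delta=\max\{\delta,\epsilon^2/(2\Delta)\}\le L_*$, so that $K\le\ell$. Take
\[
\rho=\frac{\epsilon}{723K^3\bar\delta},\qquad N=\Big\lceil\frac{6\Delta}{\rho\epsilon}+6K^2\ln\frac{3\sqrt{2L_*\Delta}}{\epsilon}\Big\rceil,
\]
and let $B$ be the smallest positive integer allowed by \eqref{eq:params}. Then $N\ge6K^2$, and each of the three terms in Theorem~\ref{thm:nonconvex} is at most $\epsilon/3$. The number of iterations is $T=4KN$.
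\end{proof}

\section{Star-Convex}\label{app:star}

\subsection{Proof of Theorem~\ref{thm:star}}

\begin{proof}
We keep the notation of \eqref{eq:master}. Assumption~\ref{ass:star} gives $g_k\ge u_k/D_\op$. Let $\theta=\rho/(2D_\op)\le q$. Then \eqref{eq:master} implies
\[
u_{k+1}+v_{k+1}\le(1-\theta)(u_k+v_k)+b,\qquad\text{and so}\qquad u_N\le e^{-\theta N}(u_0+v_0)+\frac b\theta .
\]
Since $\nabla f(W^*)=0$, we have $u_0\le L_*D_\op^2/2$ and $v_0\le3K^2\rho(L_*D_\op+\delta\rho)\le\frac{28}{27}L_*D_\op^2$, where we used $K\ge3$ and $\delta\le L_*$. Finally, $b/\theta=120K^3\delta\rho D_\op$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:star}}

\begin{proof}
Replace $\delta$ by $\bar\delta=\max\{\delta,\epsilon/D_\op^2\}\le L_*$, so that $K\le\ell$. Take
\[
\rho=\frac{\epsilon}{240K^3\bar\delta D_\op}\le\frac{D_\op}{3K^2},\qquad N=\Big\lceil\frac{2D_\op}{\rho}\ln\frac{4L_*D_\op^2}{\epsilon}\Big\rceil,
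\]
and let $B$ be the smallest positive integer allowed by \eqref{eq:params}. Each term in Theorem~\ref{thm:star} is at most $\epsilon/2$, and $T=2KN$.
\end{proof}

\section{Lower Bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:monotone}}

\begin{proof}
Let $\lambda=L_*/3$, $x=D/3$ and $\tau=x/(2T)$, and put
\[
\mu=\max\Big\{\frac{\lambda}{17T^2},\ \frac{\sqrt{\delta\lambda}}{4T}\Big\},\qquad
f(W)=\tfrac12\big((\mu+\delta)W_{11}^2+\mu W_{21}^2+\lambda W_{12}^2+\lambda W_{22}^2\big).
\]
Then $W^*=0$ and $0<\mu\le\lambda$. Assumption~\ref{ass:block} holds with $\Lambda=\diag(\mu,\lambda)$, and Assumption~\ref{ass:smooth} holds because $\mu+\lambda+\delta\le L_*$. Consider the points
\[
W(a)=\begin{pmatrix}a&\mu x/\lambda\\x&a\end{pmatrix},\qquad\nabla f(W(a))=\begin{pmatrix}(\mu+\delta)a&\mu x\\\mu x&\lambda a\end{pmatrix}.
\]
The choice of $\mu$ gives $(\mu+\delta)\lambda>16T^2\mu^2$. If $|a|\ge\tau/2=x/(4T)$, the gradient is therefore symmetric and definite, and its polar factor is $\sign(a)I_2$. A step of length $\eta$ then maps $W(a)$ to $W(a-\eta\sign a)$ and leaves the off-diagonal entries unchanged.

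Let $s$ be the number of stepsizes that are at least $\tau$. By monotonicity, they are $\eta_0,\dots,\eta_{s-1}$. Define $a_s=\tau/2$ and $a_t=\eta_t-a_{t+1}$ for $t=s-1,\dots,0$. We claim that
\[
\tau/2\le a_t\le\eta_t-\tau/2\qquad(t<s).
\]
This holds for $t=s-1$ because $\eta_{s-1}\ge\tau$. If it holds for $t+1$, then $\tau/2\le a_{t+1}\le\eta_t-\tau/2$ by monotonicity, so it holds for $t$.

Start from $W_0=W(a_0)$. Then $W_t=W((-1)^ta_t)$ for all $t\le s$. Since $a_t\le D/2$, these iterates have spectral norm at most $D/2+x$, and $\|W_0\|_\F^2\le D^2/2+2x^2\le D^2$. The remaining steps move the iterate by at most $T\tau=x/2$ in the spectral norm. Hence, for all $t\le T$, we have $\|W_t\|_\op\le D$ and $(W_t)_{21}\ge x/2$. It follows that $f(W_t)\ge\mu x^2/8=\mu D^2/72$, which implies the stated bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:wide}}

\begin{proof}
Take $A$, $x_0$ and $x^*$ from \eqref{eq:nesterov} with $d=2T+1$. Choose $a_0\in(0,1)$ different from each of the finitely many sums $\sum_{s<t}\pm\eta_s$ with $t\le T$. Let
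\[
\Lambda=\begin{pmatrix}A&0\\0&I_{m-1}\end{pmatrix},\qquad W_0-W^*=\begin{pmatrix}(x_0-x^*)^\top&0\\0&a_0I_{m-1}\end{pmatrix}.
\]
Suppose that $W_t-W^*$ has the same block form, with entries $x_t$ and $a_t$, where $x_0,\dots,x_t$ are iterates of a span method and $a_t-a_0$ is a signed sum of $\eta_0,\dots,\eta_{t-1}$. For $t\le T$, \eqref{eq:nesterov} shows that $w_t=A(x_t-x^*)\ne0$, and $a_t\ne0$ by the choice of $a_0$. So $G_t$ has rank $m$, and its polar factor is
\[
O_t=\begin{pmatrix}w_t^\top/\|w_t\|_2&0\\0&\sign(a_t)I_{m-1}\end{pmatrix}.
\]
The step preserves the block form, with $x_{t+1}=x_t-\eta_tw_t/\|w_t\|_2$ and $a_{t+1}=a_t-\eta_t\sign a_t$. By induction, the first row follows a span method up to time $T$, and \eqref{eq:nesterov} gives the claim.
\end{proof}

\end{document}
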